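# REWARD TOTALS UNDER WEAK COVERAGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When importance ratios are bounded, a fixed number of unweighted reward totals suffices to choose among $K$ policies with regret $O(N^{-1/2})$. We determine what happens without that bound, for i.i.d. logs with known propensities and rewards in $[0,1]$. Suppose the ratios have second moment at most a constant $\Lambda>2$. For fixed $K$ and $M$, the minimax regret from partitioning $N$ interactions into $M$ groups has order

$$N^{-\frac12+\frac1{2d}},\qquad d=\lfloor M/K\rfloor+\lceil M/K\rceil .$$

If groups may overlap and omit rows, $d$ becomes $2\lfloor (M-1)/(K-1)\rfloor+1$. Choosing each group after seeing earlier totals improves neither rate. We give the corresponding rates for every moment order $q>1$. For any fixed finite library and logger covering it, some fixed budget attains $O(N^{-1/2})$ worst-case regret if and only if the differences between importance ratios are essentially bounded. Finally, for partitions chosen before rewards are seen, we determine the minimax regret under a general tail bound on the ratios, for all $N$ and $M$, up to a factor polynomial in $K$.

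## 1 INTRODUCTION

Suppose a logger almost never tries a certain action on some of its users. The few rewards observed for that action deserve large weights, but a reward total weights all its rows equally. Anonymous (2027) showed how to express weights through random group assignments, assuming a uniform bound on the importance ratios. With individual feedback, a second moment can replace this bound. We ask whether the same is true of totals:

*What can $M$ reward totals achieve when importance ratios are large on rare events?*

The answer changes already for two policies. With bounded ratios, two totals attain $N^{-1/2}$. With a bounded second moment, the optimal rates for two, three, four and five totals are $N^{-1/4}$, $N^{-1/3}$, $N^{-3/8}$ and $N^{-2/5}$. No fixed budget reaches $N^{-1/2}$.

The obstruction is group size. A small group holds too few rewards to measure a common type of row precisely. A large group buries a rare type in the noise of its other rows. Each scale of importance ratio therefore needs groups in its own range of sizes.

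**Contributions.** Table 1 lists the results. They show that boundedness cannot be removed from the guarantees of Anonymous (2027), and by how much extra totals reduce the dependence on the bound. That paper excludes overlapping releases and reward-driven regrouping. Our fixed-budget lower bounds allow both at once. All results use one reporting window and no minimum group size, and all lower bounds use Bernoulli rewards.

**Table 1:** Results for $K$ policies. Section 4 gives the full conditions.

| Coverage | Releases | Guarantee | Result |
|---|---|---|---|
| $q$th moment, optional cap | Disjoint or overlapping, with or without regrouping | Exact order for fixed $K,M$ | Thm. 4.1 |
| Any fixed design | The same | A fixed budget gives $O(N^{-1/2})$ iff contrasts are bounded | Thm. 4.2 |
| Tail profile $T$ | Outcome-blind partitions | Regret for all $N,M$, up to $\mathrm{poly}(K)$ | Thm. 4.3 |
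| $q$th moment | Outcome-blind partitions | Budget that matches individual feedback, for fixed $K$ | Cor. 4.4 |

The closest other work is Shahnazari (2026), who counts the labels needed to estimate a contrast at nearly full precision when each row is labeled independently. We determine the regret at budgets below that point, for $K$ policies and for groups fitted to the whole log. Appendix D compares the results and credits the techniques.

## 2 PROBLEM SETUP

### 2.1 Releases and regret

A *design* consists of a context law, a logger $\mu$, and policies $\pi_1,\dots,\pi_K$, where $K\ge2$. We assume $\mu(a\mid x)>0$ whenever some $\pi_j(a\mid x)>0$. The log has $N$ i.i.d. rows $(X,A,Y)$, with $A\sim\mu(\cdot\mid X)$ and $Y\in[0,1]$. The reward law is otherwise arbitrary. Write

$$w_j=\frac{\pi_j(A\mid X)}{\mu(A\mid X)},\qquad V_j=\mathbb E[w_jY],\qquad \operatorname{Reg}(\hat\jmath)=\max_jV_j-V_{\hat\jmath}.$$

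A procedure knows the design, sees the metadata $(X_i,A_i)_{i\le N}$, and may use independent coins. It names at most $M$ sets of rows, receives the sum of the rewards in each, and outputs $\hat\jmath$. Mixtures of policies are included, since the procedure can draw an index from the mixture.

A release is *disjoint* if the sets partition all $N$ rows. An *overlapping* release may use arbitrary sets. It is *outcome-blind* if all sets are chosen before any total is seen. A *sequential* release may choose each set using the earlier totals. The protocol of Anonymous (2027) is disjoint and outcome-blind.

For a class $\mathcal D$ of designs and a given kind of release, define

$$\mathfrak R_{N,M}(\mathcal D)=\sup_{\text{design in }\mathcal D}\ \inf_{\text{procedure}}\ \sup_{\text{reward law}}\mathbb E\operatorname{Reg}(\hat\jmath).$$

For a vector $u$, let $\operatorname{osc}(u)=\max_ju_j-\min_ju_j$, and let $|u|$ be its Euclidean norm.

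### 2.2 Coverage classes

For $q>1$, $\Lambda>2^{q-1}$ and $W\in[2,\infty]$, let $\mathcal D(q,\Lambda,W)$ contain the designs with $\mathbb Ew_j^q\le\Lambda$ and $w_j\le W$ for all $j$. Throughout, $r=q-1$.

More generally, consider the tail condition

$$\mathbb E[w_j\mathbf 1\{w_j>x\}]\le T(x)\qquad\text{for all }j\text{ and }x\ge0.\tag{1}$$

A *profile* is a nonincreasing, right-continuous $T$ that equals one on $[0,2)$ and tends to zero. The class $\mathcal D(T)$ contains the designs satisfying (1).

## 3 POLICY LEARNING WITH SEVERAL WEIGHT LEVELS

### 3.1 From one range to a ladder

A *ladder* $R$ is a list of levels $0=R_0<R_1\le\dots\le R_\ell$, together with a choice of whether to use a residual key. Its budget is $K\ell+1$ with that key and $K\ell$ without it. In the second case we require $\ell\ge1$.

**Algorithm 1** Routing by weight level

1. For each row independently, draw $J$ uniformly from $[K]$.
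2. If $R_{c-1}<w_J\le R_c$ for some $c$, assign key $(J,c)$ with probability $w_J/R_c$. Call all other rows rejected.
3. Give rejected rows the residual key, if there is one. Otherwise give each the key $(J',1)$, for a fresh uniform $J'\in[K]$.
4. From the totals $S_{j,c}$, return a maximizer of $\widehat V_j=\frac KN\sum_cR_cS_{j,c}$.

Without a residual key, rejected rows add the same mean to every score. They affect selection only through their noise. Define

$$\Sigma_T(R)=\sum_{c=1}^{\ell}R_c\,T(R_{c-1})+R_1^2\,\mathbf 1\{\text{no residual key}\}.$$

### 3.2 Population guarantee

**Theorem 3.1 (Regret of a ladder).** *Under (1), Algorithm 1 is a disjoint, outcome-blind procedure with*

$$\mathbb E\operatorname{Reg}\le T(R_\ell)+2K\sqrt{\Sigma_T(R)/N}.$$

*If the ladder has a residual key, the same decision can be computed from $(K-1)\ell+1$ overlapping, outcome-blind totals.*

*Proof.* The mean of $\widehat V_j$ is $\mathbb E[w_jY\mathbf 1\{w_j\le R_\ell\}]$, which lies in $[V_j-T(R_\ell),V_j]$. Without a residual key, it has the additional term $R_1\mathbb E[Y\mathbf 1\{\text{rejected}\}]$, which does not depend on $j$.

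A row is accepted into $(j,c)$ with probability at most $T(R_{c-1})/(KR_c)$. It is rejected into $(j,1)$ with probability at most $1/K$. Hence $\operatorname{Var}\widehat V_j\le K\Sigma_T(R)/N$, and

$$\mathbb E\max_j|\widehat V_j-\mathbb E\widehat V_j|\le K\sqrt{\Sigma_T(R)/N}.$$

Regret is at most $T(R_\ell)$ plus twice this maximum.

For the last claim, let $G_{j,c}$ be the rows with key $(j,c)$. Query $G=\bigcup_cG_{K,c}$ and the sets $(G\setminus G_{K,c})\cup G_{j,c}$ for $j<K$ and $c\le\ell$. Subtracting the first total from the others gives every $S_{j,c}-S_{K,c}$, and hence every $\widehat V_j-\widehat V_K$. □

## 4 LOWER BOUNDS AND MATCHING RATES

### 4.1 What a fixed budget achieves

Define

$$d_{\rm dis}=\sum_{i=1}^{\lfloor M/K\rfloor}r^i+\sum_{i=0}^{\lceil M/K\rceil-1}r^i,\qquad d_{\rm ov}=1+2\sum_{i=1}^{\lfloor (M-1)/(K-1)\rfloor}r^i .$$

**Theorem 4.1 (Exact rates under a moment bound).** *Let $d=d_{\rm dis}$ for disjoint releases and $d=d_{\rm ov}$ for overlapping releases. For all $N,M\ge1$, $q>1$, $\Lambda>2^{q-1}$ and $W\in[2,\infty]$,*

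$$\mathfrak R_{N,M}\big(\mathcal D(q,\Lambda,W)\big)\asymp\frac{\min\{N^{1/(2d)},\ W^{r/(d-1)}\}}{\sqrt N},$$

*where the second term in the minimum is omitted if $d=1$. This holds for both outcome-blind and sequential releases. The constants depend only on $K,M,q,\Lambda$. The lower bound uses two actions and deterministic policies.*

At $q=2$, the disjoint exponent improves twice in each period of $K$ totals. A budget divisible by $K$ buys a new level, and one more total buys the residual key. The next $K-2$ totals leave the exponent unchanged.

**Table 2:** The exponent $\alpha$ in the minimax regret $N^{-\alpha}$, for $q=2$ and $W=\infty$.

| $M$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| $K=2$, disjoint | 1/4 | 1/3 | 3/8 | 2/5 | 5/12 | 3/7 |
| $K=2$, overlapping | 1/3 | 2/5 | 3/7 | 4/9 | 5/11 | 6/13 |
| $K=3$, disjoint | 0 | 1/4 | 1/3 | 1/3 | 3/8 | 2/5 |
| $K=3$, overlapping | 0 | 1/3 | 1/3 | 2/5 | 2/5 | 3/7 |

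The theorem also sharpens the bounded case. For fixed $K$, Corollary 3.2 of Anonymous (2027) gives order $W/\sqrt N$. With two policies, a bounded second moment, $M\ge2$ disjoint totals and large $N$, the optimal order is $W^{1/(M-1)}/\sqrt N$.

*Proof overview.* The hard design has strata whose propensities differ widely. Each stratum has a band of useful group sizes, and the bands are disjoint. A dimension count finds, in every transcript, a stratum with too few independent measurements in its band. Some change of rewards in that stratum then alters the policy contrasts while barely changing the likelihood. Appendix A gives the proof, including the treatment of a direction that depends on the transcript.

### 4.2 Bounded contrasts are necessary in every design

**Theorem 4.2 (A dichotomy).** *Fix any design. If $\operatorname{osc}(w_1,\dots,w_K)$ is essentially bounded, then $K$ disjoint, outcome-blind totals give $\mathfrak R_{N,K}=O(N^{-1/2})$. Otherwise $\sqrt N\,\mathfrak R_{N,M}\to\infty$ for every fixed $M$, even for sequential overlapping releases.*

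Thus arbitrarily light tails do not replace boundedness. The theorem also applies to the fixed-gate heads of Anonymous (2027, Section 5). These are mixtures of finitely many policies, including every constant-action policy. With at least two actions, all of positive propensity, $\operatorname{osc}(w)=1/\mu(A\mid X)$. The propensity floor assumed there is therefore necessary for root-$N$ regret at a fixed budget.

### 4.3 Arbitrary profiles and growing budgets

Let

$$\Psi_{N,M}(T)=\inf_R\Big\{T(R_\ell)+\sqrt{\Sigma_T(R)/N}\Big\},$$

where $R$ ranges over ladders of budget at most $M$. We call the expression in braces the cost of $R$. The ladder with $\ell=0$ has cost one.

**Theorem 4.3 (Ladders are optimal for every profile).** *For disjoint, outcome-blind releases, every profile $T$, and all $N,M\ge1$,*

$$2^{-18}K^{-7}\,\Psi_{N,M}(T)\ \le\ \mathfrak R_{N,M}(\mathcal D(T))\ \le\ 2K\,\Psi_{N,M}(T).$$

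*One two-action design, depending only on $T$ and $K$, gives the lower bound for all $N$ and $M$.*

*Proof overview.* Differentiate the selection probabilities with respect to each row's mean reward. These derivatives are nearly constant within groups, and low regret forces them to behave like importance weights. We sort the groups by the size of their derivatives and keep every $K$th one. This produces a ladder whose cost is controlled by the regret (Appendix B).

Individual feedback has minimax regret of order $e_N=N^{-\min\{1/2,\,1-1/q\}}$ on $\mathcal D(q,\Lambda,\infty)$. Appendix C verifies this and proves the following consequence.

**Corollary 4.4 (The budget that matches individual feedback).** *Fix $K$, $q>1$, $\Lambda>2^{q-1}$ and a sufficiently large constant $C$. For disjoint, outcome-blind releases, let $M^\star(N)$ be the least $M$ with $\mathfrak R_{N,M}(\mathcal D(q,\Lambda,\infty))\le Ce_N$. Then*

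$$M^\star(N)=\begin{cases}\Theta(\log N),&q=2,\\[4pt](1+o(1))\,\dfrac{K\log\log N}{|\log(q-1)|},&q\ne2.\end{cases}$$

## 5 CONCLUSION

Under weak coverage, the number of totals sets the exponent of the regret. A weight level costs $K$ disjoint totals or $K-1$ overlapping totals, and reward-driven regrouping saves only a constant factor at a fixed budget. We have not optimized the dependence on $K$. The joint rate for growing libraries under weak coverage remains open, as does a version of Theorem 4.3 for sequential or overlapping releases.

## A FIXED BUDGETS WITH SEQUENTIAL AND OVERLAPPING TOTALS

We first prove a criterion for large regret, then apply it to Theorems 4.1 and 4.2.

### A.1 Bands and hidden directions

Fix a design and disjoint sets $E_{cj}$ of context–action pairs. They form $L$ *blocks*, indexed by $c$, each with $\kappa$ sets. Put $D=L\kappa$. The sets and their common complement define $D+1$ row *types*. Let $\nu_c$ be the probability that a row belongs to block $c$.

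Given $\gamma_c\in(0,1/4]$ and $z\in[-1,1]^D$, let rewards be Bernoulli with mean $1/2+\gamma_cz_{cj}$ on $E_{cj}$ and $1/2$ elsewhere. The vector $\Delta(z)=(V_j-1/2)_{j\le K}$ is linear in $z$. For a parameter $\eta>0$, the *band* of block $c$ is

$$\mathcal B_c=\big[(\eta/\gamma_c)^2,\ (N\nu_c\gamma_c/\eta)^2\big].$$

It may be empty. A number is *above* the band if it exceeds the second endpoint, and *below* it if it is less than the first.

Pad the procedure with empty queries so that it makes exactly $M$. Fix the metadata and all coins. The transcript $\tau\in\mathbb Z^M$ of totals then determines the queried sets and the output.

A *cell* $e$ is a nonempty class of rows with the same type and the same membership pattern $\sigma_e\in\{0,1\}^M$ in these sets. Write $n_e$ for its size. Let $\mathcal L_c$ be the span of the patterns of all cells whose size is above $\mathcal B_c$.

For $u\in\mathbb R^D$, let $u_e$ be its coordinate at the type of $e$, and zero for the complementary type. A vector $u$ supported on block $c$ is *hidden* if

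$$\Phi_c(u):=\sum_{e:\,n_e\in\mathcal B_c}u_en_e\sigma_e\ \in\ \mathcal L_c .$$

List the cells in decreasing order of size. Call a cell a *pivot* if its pattern is outside the span of the earlier patterns. There are at most $M$ pivots, and those above $\mathcal B_c$ give a basis of $\mathcal L_c$. Therefore

$$\dim\{\text{hidden vectors on block }c\}\ \ge\ \kappa-\#\{\text{pivots with size in }\mathcal B_c\}.\tag{2}$$

**Proposition A.1.** *There are $\eta\in(0,1/4]$ and $c_0>0$, depending only on $M$ and $D$, with the following property. Suppose that:*

1. *$\gamma_c\le\eta$ for every block;*
2. *$\operatorname{osc}\Delta(z)\le\varepsilon\|z\|_1$ for every $z$;*
3. *for all metadata, coins and possible transcripts, some hidden $u$ has $\|u\|_\infty\le1$ and $\operatorname{osc}\Delta(u)\ge\varepsilon$.*

*Then the procedure has expected regret at least $c_0\varepsilon$ for some $z\in[-1,1]^D$.*

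### A.2 Proof of Proposition A.1

Implicit constants in this subsection depend only on $M$ and $D$. By Markov's inequality, with probability at least $1/2$ every block $c$ has at most $2LN\nu_c$ rows. Condition on such metadata and on all coins. Their law does not depend on $z$. Write $P_z(\tau)$ for the transcript probability.

Fix $z$. Let $S_e$ and $m_e$ be the reward count and the reward mean in cell $e$, and put

$$\zeta_e=\frac{S_e-n_em_e}{n_em_e(1-m_e)},\qquad\bar\zeta_e=\mathbb E_z[\zeta_e\mid\tau],\qquad\chi(\tau)=1+\mathbb E_z\Big[\sum_en_e\zeta_e^2\Bigm|\tau\Big].$$

Then $|\zeta_e|\le4$ and $|\bar\zeta_e|\le\chi/\sqrt{n_e}$.

**Step 1: $\mathbb E_z\chi=O(1)$.** Let $\mathcal C_t$ be the partition of rows by type and membership in the first $t$ sets. Let $\mathcal G_t$ record the reward counts of all classes in $\mathcal C_0,\dots,\mathcal C_t$. It determines the first $t$ totals, and hence $\mathcal C_{t+1}$.

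An atom of $\mathcal G_t$ is the event that certain fixed classes have certain fixed counts. Means are constant on each class. Given $\mathcal G_t$, the successes are therefore uniformly placed within each class of $\mathcal C_t$.

Write $Z_e=S_e-n_em_e$. If $e'\in\mathcal C_{t+1}$ lies in $e\in\mathcal C_t$, its count is conditionally hypergeometric, with variance at most $n_{e'}/4$. Hence

$$\mathbb E_z\Big[\frac{Z_{e'}^2}{n_{e'}}\Bigm|\mathcal G_t\Big]\le\frac{n_{e'}}{n_e}\cdot\frac{Z_e^2}{n_e}+\frac14 .$$

Each class of $\mathcal C_0$ has $\mathbb E_zZ_e^2/n_e\le1/4$. Summing and iterating gives

$$\mathbb E_z\sum_{e\in\mathcal C_M}\frac{Z_e^2}{n_e}\le\frac{D+1}4\sum_{t=0}^M2^t.$$

Since $m_e(1-m_e)\ge3/16$, the claim follows.

**Step 2: relations between patterns nearly hold for $\bar\zeta$.** Fix $\tau$. Let $g\neq0$ be an integer vector indexed by cells, with $\sum_eg_e\sigma_e=0$ and $\|g\|_1=O(1)$. We show that

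$$\Big|\sum_eg_e\bar\zeta_e\Big|=O\Big(\chi\Big/\min_{e:\,g_e\ne0}n_e\Big).\tag{3}$$

The transcript equals $\tau$ exactly when the sets it determines have totals $\tau$. Thus the conditional mass function $\varphi$ of $S=(S_e)$ is proportional to a product of binomial mass functions on $\{s:\sum_es_e\sigma_e=\tau\}$. This set of integer vectors is invariant under adding $g$. Put $\rho_\pm=\varphi(S\pm g)/\varphi(S)$. Then

$$\mathbb E_z[\min(1,\rho_+)\mid\tau]=\sum_s\min\{\varphi(s),\varphi(s+g)\}=\mathbb E_z[\min(1,\rho_-)\mid\tau].\tag{4}$$

Increasing $S_e$ by one multiplies its binomial mass by

$$\frac{(n_e-S_e)m_e}{(S_e+1)(1-m_e)}=\frac{1-m_e\zeta_e}{1+(1-m_e)\zeta_e+1/(n_em_e)},$$

and changes $\zeta_e$ by $O(1/n_e)$. Let $\omega=\sum_{e:\,g_e\ne0}(\zeta_e^2+1/n_e)$. If $\omega$ is below a small constant, multiplying $\|g\|_1$ such ratios or their inverses gives $\rho_\pm=1\mp\langle g,\zeta\rangle+O(\omega)$. Since $\min(1,1-y)-\min(1,1+y)=-y$,

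$$\min(1,\rho_+)-\min(1,\rho_-)=-\langle g,\zeta\rangle+O(\omega).$$

This also holds for larger $\omega$, because the left side and $\langle g,\zeta\rangle$ are bounded. Taking conditional expectations and using (4) proves (3).

Each pattern has a unique expansion $\sigma_e=\sum_{e'}\lambda_{ee'}\sigma_{e'}$ over pivots, and only pivots with $n_{e'}\ge n_e$ occur. The coefficients are rational and belong to a finite set determined by $M$. Clearing denominators and applying (3) gives

$$\bar\zeta_e=\sum_{e'}\lambda_{ee'}\bar\zeta_{e'}+O(\chi/n_e).\tag{5}$$

For a pivot, (5) is trivial.

**Step 3: hidden directions have small score.** Choose $u=u(\tau)$ as in condition 3, supported on block $c$. This choice does not depend on $z$. The score of the transcript is the conditional mean of the full-data score, so

$$\partial_u\log P_z(\tau)=\gamma_c\sum_eu_en_e\bar\zeta_e .$$

A cell below the band contributes at most $\gamma_c\sqrt{n_e}\,\chi\le\eta\chi$ in absolute value. A cell above it contributes at most $\gamma_c(2LN\nu_c)\chi/\sqrt{n_e}\le2L\eta\chi$.

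By (5), the cells in the band contribute

$$\gamma_c\sum_{\text{pivots }e'}\Big(\sum_{e:\,n_e\in\mathcal B_c}u_en_e\lambda_{ee'}\Big)\bar\zeta_{e'}+O(\gamma_c\chi).$$

The bracket is the coefficient of $\sigma_{e'}$ in $\Phi_c(u)$, and it is $O(N\nu_c)$. Because $u$ is hidden, it vanishes unless $e'$ is above the band. Every remaining term is therefore $O(\eta\chi)$. Step 1 now gives a constant $C_1=C_1(M,D)$ such that

$$\sum_\tau|\partial_{u(\tau)}P_z(\tau)|\le C_1\eta\qquad\text{for every }z\in[-1,1]^D.\tag{6}$$

**Step 4: from small score to regret.** Let $\mathcal Q=[-1,1]^D$, $\delta=1/(8D)$ and $\mathcal Q_0=\delta\mathcal Q$. Normalize Lebesgue measure so that $\mathcal Q$ has mass one. For $z\in\mathcal Q_0$, $u=u(\tau)$ and any index $j$,

$$\operatorname{Reg}_{z+u/2}(j)+\operatorname{Reg}_{z-u/2}(j)\ge\tfrac12\operatorname{osc}\Delta(u)-2\operatorname{osc}\Delta(z)\ge\varepsilon/4 .$$

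Also, $P_{z\pm u/2}(\tau)\ge P_z(\tau)-\int_{-1/2}^{1/2}|\partial_uP_{z+tu}(\tau)|\,dt$. All these translates of $\mathcal Q_0$ lie in $\mathcal Q$. Hence, for each $\tau$,

$$2\int_{\mathcal Q}P_z(\tau)\operatorname{Reg}_z(\hat\jmath(\tau))\,dz\ \ge\ \frac\varepsilon4\Big[\int_{\mathcal Q_0}P_z(\tau)\,dz-\int_{\mathcal Q}|\partial_uP_z(\tau)|\,dz\Big].$$

Sum over $\tau$ and use (6). The average conditional regret is at least $\varepsilon(\delta^D-C_1\eta)/8$. Take $\eta=\min\{1/4,\delta^D/(2C_1)\}$. Averaging over metadata and coins proves the proposition with $c_0=\delta^D/32$. □

### A.3 Proof of Theorem 4.1

Let $k=\lfloor M/K\rfloor$ for disjoint releases and $k=\lfloor(M-1)/(K-1)\rfloor$ for overlapping releases. The *divisible case* is that of disjoint releases with $K\mid M$.

Put $\beta_0=0$. Put $\beta_1=1/2$ in the divisible case and $\beta_1=1$ otherwise. For $c\ge1$, let $\beta_{c+1}=1+r\beta_c$. This sequence increases, and $d=1+2r\beta_k$. Define

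$$v=\min\{N^{1/d},(W/2)^{1/\beta_k}\}\ge1,$$

with $v=N$ if $k=0$. The claimed rate is within a factor two of $\sqrt{v/N}$. Moreover,

$$2v^{\beta_k}\le W,\qquad\sqrt{v/N}\le v^{-r\beta_k},\tag{7}$$

and at least one of these is an equality.

**Upper bound.** If $k=0$, the claim is trivial. Otherwise use $R_c=2v^{\beta_c}$ for $1\le c\le k$, with a residual key except in the divisible case. This fits the budget by Theorem 3.1.

Condition (1) holds with $T(x)=\min\{1,\Lambda x^{-r}\}\mathbf 1\{x<W\}$. We have $R_1\le2v$ and $R_{c+1}T(R_c)\le2\Lambda v$ for $c\ge1$. In the divisible case, $R_1^2=4v$. Thus $\Sigma_T(R)\le(6+2k\Lambda)v$. Whichever part of (7) is an equality, $T(R_k)\le\Lambda\sqrt{v/N}$. Theorem 3.1 gives the bound.

**The hard design.** Use blocks $c=1,\dots,k$ in the divisible case and $c=0,\dots,k$ otherwise. Consecutive blocks always satisfy $\beta_{c+1}=1+r\beta_c$. Put $\vartheta=\min\{1,2^{-r}\Lambda-1\}/(k+1)$.

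A context consists of a uniform segment in $[K]$ and an independent stratum. Stratum $c$ has probability $p_c=\vartheta v^{-r\beta_c}$, and there action 1 is logged with probability $1/(2v^{\beta_c})$. One further stratum holds the remaining mass and has propensity $1/2$. Policy $j$ takes action 1 in segment $j$ and action 0 elsewhere.

All ratios are at most $W$ by (7), and

$$\mathbb Ew_j^q=\mathbb E_{\pi_j}w_j^r\le2^r+\sum_cp_c(2v^{\beta_c})^r\le\Lambda .$$

Let $E_{cj}$ be the event of stratum $c$, segment $j$ and action 1, so $\kappa=K$. Take $\eta$ from Proposition A.1 and set

$$H=M(D+1),\qquad\varepsilon=\frac{\eta\vartheta}{K}\sqrt{\frac v{HN}},\qquad\gamma_c=\frac{K\varepsilon}{p_c}.$$

Then $\gamma_c\le\eta$ by (7), and $\Delta_j(z)=\varepsilon\sum_cz_{cj}$. Conditions 1 and 2 hold. Substituting $\nu_c=p_c/(2v^{\beta_c})$ gives

$$\mathcal B_c=\Big[HNv^{-1-2r\beta_c},\ \frac{\vartheta^2}{4H}Nv^{1-2\beta_c}\Big].$$

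Since $1-2\beta_{c+1}=-1-2r\beta_c$, the upper endpoint of every later band is below $\mathcal B_c$. The bands are therefore disjoint.

**A hidden direction.** It suffices to find a hidden $u\ne0$ whose $K$ coordinates are neither all positive nor all negative. After scaling to $\|u\|_\infty=1$, it satisfies condition 3.

We use the following observation. Suppose $\mathcal B_c$ holds at most $K-1$ pivots and $\mathcal L_c$ is a coordinate subspace. By (2), some $u\ne0$ is hidden. Being hidden means that certain coordinates of $\Phi_c(u)$ vanish, and these are linear forms with nonnegative coefficients. If one of the forms is nonzero, $u$ has the required signs. If all are zero, take a coordinate vector.

*Disjoint releases.* All patterns are coordinate vectors, so every $\mathcal L_c$ is a coordinate subspace. If $K\nmid M$, there are $k+1$ bands and fewer than $K(k+1)$ pivots, so the observation applies.

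If $K\mid M$, there are at most $H$ cells. The largest is a pivot of size at least $N/H$. Since $\beta_1=1/2$, it is above every band. The $k$ bands thus hold at most $Kk-1$ pivots, and the observation applies again.

*Overlapping releases.* If some band holds at most $K-2$ pivots, its hidden space has dimension at least two. That space contains a nonzero vector with zero sum, which suffices.

Otherwise, since $M\le(k+1)(K-1)$, every band holds exactly $K-1$ pivots and there are no other pivots. None is above $\mathcal B_0$, so $\mathcal L_0=\{0\}$. The observation applies to block 0.

Proposition A.1 gives regret at least $c_0\varepsilon$ for every sequential procedure. The upper bound was outcome-blind, so both versions of the theorem follow. □

### A.4 Proof of Theorem 4.2

Suppose $\operatorname{osc}(w)\le B$ almost surely, with $B>0$. Replacing $w_j$ by $w_j-\min_lw_l$ changes all values by the same amount. The new weights lie in $[0,B]$ and have means at most one. The proof of Theorem 3.1, with the single level $B$ and no residual key, gives regret at most $2K\sqrt{(B+B^2)/N}$.

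Otherwise, some $w_j-w_l$ is essentially unbounded above. Use $\kappa=1$ and $L=D=M+1$, and take $\eta,c_0$ from Proposition A.1. Fix any $a>0$.

Starting from $t_1=1$, choose $t_c'>t_c$ so that $E_c=\{t_c\le w_j-w_l<t_c'\}$ has probability $\nu_c>0$. Put $o_c=\operatorname{osc}\mathbb E[w\mathbf 1_{E_c}]\ge t_c\nu_c$. Then choose

$$t_{c+1}>\max\{t_c',\ a^2/(\eta^2o_c)\}.$$

These sets do not depend on $N$. Let $\varepsilon=a/\sqrt N$ and $\gamma_c=\varepsilon/o_c$. Condition 1 holds for large $N$. Each coordinate vector $u$ has $\operatorname{osc}\Delta(u)=\varepsilon$, so condition 2 follows from the triangle inequality. Furthermore,

$$\mathcal B_c\subseteq\big[N(\eta o_c/a)^2,\ N(a/(\eta t_c))^2\big],$$

so the $M+1$ bands are disjoint. One holds no pivot, and its coordinate vector is hidden by (2). Hence $\liminf_N\sqrt N\,\mathfrak R_{N,M}\ge c_0a$. Since $a$ is arbitrary, the limit is infinite. □

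## B A CONVERSE FOR EVERY PROFILE

The upper bound in Theorem 4.3 follows from Theorem 3.1. For the lower bound we need an inequality with no dependence on the number of groups.

### B.1 Derivatives of a function of totals

**Lemma B.1.** *Let $Y_i$ be independent Bernoulli variables with means $m_i\in[1/4,3/4]$, partitioned into groups $g$ of sizes $h_g$. Let $f$ be a vector-valued function of the group totals with $|f|\le1$. Put $F(m)=\mathbb Ef$ and $b_i=\partial F/\partial m_i$. Let $a_g$ be the average of $b_i$ over $g$, and define*

$$\alpha_g^2=|a_g|^2+\sum_{i\in g}|b_i-a_g|^2 .$$

*Then $\sum_gh_g\alpha_g^2\le8$.*

*Proof.* The function $F$ is multilinear. Write $b_{il}$ for its mixed second derivatives and $v_i=m_i(1-m_i)\ge3/16$. The variables $(Y_i-m_i)/\sqrt{v_i}$ and their pairwise products are orthonormal. The coefficients of $f$ on them are $\sqrt{v_i}\,b_i$ and $\sqrt{v_iv_l}\,b_{il}$. Bessel's inequality gives

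$$\tfrac3{16}\sum_i|b_i|^2+\tfrac9{256}\sum_{i<l}|b_{il}|^2\le1 .$$

If $i$ and $l$ share a group, $F$ is symmetric in $m_i,m_l$, so $b_i-b_l=(m_l-m_i)b_{il}$. Therefore

$$h_g\alpha_g^2=h_g|a_g|^2+\sum_{i<l\text{ in }g}|b_i-b_l|^2\le\sum_{i\in g}|b_i|^2+\tfrac14\sum_{i<l\text{ in }g}|b_{il}|^2 .$$

The sum over groups is at most $64/9<8$. □

### B.2 The design and the prior

Let $Q(t)=\inf\{x:T(x)\le t\}$ for $t\in(0,1)$. Then $Q$ is nonincreasing, $Q\ge2$, and $T(Q(t))\le t$. For uniform $U$, we have $\mathbb P(Q(U)>x)=T(x)$.

The context consists of $U$ and an independent uniform segment in $[K]$. Action 1 is logged with probability $1/Q(U)$. Policy $j$ takes action 1 exactly in segment $j$. Every ratio is at most $Q(U)$, so the design belongs to $\mathcal D(T)$.

Suppose a procedure has worst-case regret at most $\rho>0$, and set $\varepsilon=256K^5\rho$. We prove

$$\Psi_{N,M}(T)\le707K^2\varepsilon.\tag{8}$$

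This gives the theorem, since $707\cdot256<2^{18}$.

For $c\ge0$, let $I_c=[2^{-c-1},2^{-c})$ and $p_c=2^{-c-1}$. For $c\geq1$, let $s_c=Q(2^{-c})$. If $p_1<64K^2\varepsilon$, then (8) follows from $\Psi\le1$. Otherwise, let $L\ge1$ be the largest index with $p_L\ge64K^2\varepsilon$.

A row has type $(j,c)$ if its segment is $j$, its action is 1, and $U\in I_c$. Draw independent uniform variables $\theta_j\in[-\varepsilon,\varepsilon]$ and $\xi_{jc}\in[-1/8,1/8]$, for $1\le c\le L$. Use the Bernoulli means

$$m_{jc}=\tfrac12+\xi_{jc},\qquad m_{j0}=\tfrac12+2\theta_j-2\sum_{c=1}^Lp_c\xi_{jc},$$

and $1/2$ on all other rows. These means lie in $[1/4,3/4]$, and $V_j=1/2+\theta_j/K$. The $2K$ *face priors* are obtained by fixing one $\theta_j$ at $\varepsilon$ or $-\varepsilon$.

**Fixing one partition.** For $1\le c\le L$, let $n_c$ count the rows with action 1 and $U\in I_c$. It is binomial with mean at most $x_c=Np_c/s_c$. The bound $\mathbb P(n_c\ge1)\le x_c$ and Chebyshev's inequality give

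$$\mathbb P(n_c>9x_c)\le\min\{x_c,\ 1/(64x_c)\}.$$

Since $x_{c+1}\le x_c/2$, splitting the sum at $x_c=1/8$ shows that these probabilities total at most $1/2$.

Now consider the regrets under the face priors, conditional on the metadata and the encoder's coins. Their sum has mean at most $2K\rho$, so it is at most $8K\rho$ with probability at least $3/4$. Fix metadata and encoder coins for which this holds and all $n_c\le9x_c$. The partition is now fixed.

### B.3 Low regret forces large derivatives

Let $f$ be the vector of selection probabilities given the totals. Average the derivatives $b_i$ of Lemma B.1 over the full prior, and define $a_g,\alpha_g$ from these averages. By convexity,

$$\sum_gh_g\alpha_g^2\le8.\tag{9}$$

Every $b_i$ has zero coordinate sum. Put $B_{jc}=\sum_{i\text{ of type }(j,c)}b_i$.

**Lemma B.2.** *If $u\in\mathbb R^K$ has $\operatorname{osc}(u)=1$ and $j$ maximizes $u_j$, then for $1\le c\le L$,*

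$$\langle u,B_{jc}\rangle\ge\frac{p_c}{4K\varepsilon}-4 .$$

*Proof.* Under a face prior, the gap between the two largest coordinates of $\theta$ is a spacing of $K-1$ uniform points in $[-\varepsilon,\varepsilon]$. It is less than $t$ with probability at most $Kt/(2\varepsilon)$. Otherwise a wrong choice loses at least $t/K$. With $t=\varepsilon/(4K^2)$, the probability of a wrong choice is thus at most

$$\frac{Kt}{2\varepsilon}+\frac{8K^2\rho}{t}=\frac1{4K}.$$

Let $F^\pm$ be the mean of $f$ under the face $\theta_j=\pm\varepsilon$. On the positive face, $j$ is best. On the negative face, a given minimizer of $u$ is best with probability $1/(K-1)$. Hence

$$\langle u,F^+\rangle\ge u_j-\frac1{4K},\qquad\langle u,F^-\rangle\le u_j-\frac1{K-1}+\frac1{4K}.$$

Integrating the derivative in $\theta_j$ gives $2B_{j0}=(F^+-F^-)/(2\varepsilon)$. Thus $\langle u,2B_{j0}\rangle\ge1/(4K\varepsilon)$.

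Integrating the derivative in $\xi_{jc}$ shows that $B_{jc}-2p_cB_{j0}$ is four times a difference of probability vectors. Its inner product with $u$ is at least $-4$. □

### B.4 Extracting a ladder

Put $\lambda=144K^{3/2}N\varepsilon$, and call $\lambda\alpha_g$ the *height* of group $g$. Number the $M'\le M$ nonempty groups in increasing order of height. Mark those numbered $M'-K+1,\ M'-2K+1$, and so on. There are $\lfloor M'/K\rfloor$ marked groups, and any $K$ consecutive groups include one.

Fix $1\le c\le L$. Call a group *low* if its height is less than $s_c$. Call the next $K-1$ groups *middle*, or all remaining groups if there are fewer. Call the others *high*.

The zero-sum subspace of $\mathbb R^K$ has dimension $K-1$. It therefore contains a vector $u\neq0$ with $\langle u,a_g\rangle\le0$ for all middle groups. To find it, take a vector orthogonal to all but one of these $a_g$ and choose its sign. Scale to $\operatorname{osc}(u)=1$, so that $|u|\le\sqrt K/2$. Let $j$ maximize $u_j$.

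We bound the contributions to $\langle u,B_{jc}\rangle$. A row in group $g$ contributes at most $\sqrt K\alpha_g$, because $|b_i|\le\sqrt2\,\alpha_g$. The low groups therefore contribute at most

$$9x_c\cdot\frac{\sqrt K\,s_c}\lambda=\frac{p_c}{16K\varepsilon}.$$

In a middle group, only the deviations $b_i-a_g$ can contribute positively. By Cauchy–Schwarz and (9), the middle groups contribute at most

$$|u|\sum_{g\text{ middle}}\sqrt{h_g}\,\alpha_g\le2K.$$

The choice of $L$ gives $4+2K\le4K\le p_c/(16K\varepsilon)$. Writing $g(i)$ for the group of row $i$, Lemma B.2 now yields

$$\sum_{\substack{i\text{ of type }(j,c)\\ g(i)\text{ high}}}\alpha_{g(i)}\ \ge\ \frac{p_c}{8K^{3/2}\varepsilon}.\tag{10}$$

In particular, a high group exists. The middle groups and the first high group include a marked one. Let $\bar s_c$ be the least marked height that is at least $s_c$. Every high group has $\alpha_g\ge\bar s_c/\lambda$.

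Multiply (10) by $\bar s_c/\lambda$ and sum over $c$. Different values of $c$ involve different rows, so (9) gives

$$\sum_{c=1}^Lp_c\bar s_c\le64K^{3/2}\varepsilon\lambda=9216K^3N\varepsilon^2.\tag{11}$$

Let $R_1<\dots<R_\ell$ be the distinct values of $\bar s_c$, and let $c_i$ be the first index with $\bar s_{c_i}=R_i$. For $i\ge2$, we have $R_{i-1}\ge s_{c_i-1}$, so $T(R_{i-1})\le4p_{c_i}$. This also holds for $i=1$, since $c_1=1$. By (11),

$$\sum_iR_iT(R_{i-1})\le36864K^3N\varepsilon^2 .$$

The maximality of $L$ gives $T(R_\ell)\le2^{-L}=4p_{L+1}<256K^2\varepsilon$.

If $K\ell<M$, give the ladder a residual key. Otherwise $K\ell=M=M'$ and every marked height is used, so $R_1$ is the smallest height of any group. Since the groups contain all $N$ rows, (9) gives

$$R_1^2\le8\lambda^2/N=165888K^3N\varepsilon^2.$$

In both cases, the ladder has budget at most $M$ and $\sqrt{\Sigma_T(R)/N}\le451K^{3/2}\varepsilon$. This proves (8) and Theorem 4.3. □

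## C GROWING BUDGETS

We prove Corollary 4.4. Throughout, $N$ is large and constants may depend on $K,q,\Lambda$. In the necessity part, they may also depend on $C$.

**Sufficiency.** Apply Theorem 3.1 with a residual key, so the budget is $K\ell+1$.

- *Case $r>1$.* Take $R_c=\exp(r^c+c)$ and $\ell=\lceil\log_r\log N\rceil$. The terms $R_{c+1}R_c^{-r}=e^{1-(r-1)c}$ are summable, and $R_\ell\ge N$. With $T(x)=\min\{1,\Lambda x^{-r}\}$, the cost is $O(N^{-1/2})$.
- *Case $r<1$.* Put $B=N^{1/q}$ and $\ell=1+\lceil\log_{1/r}\log N\rceil$. Take $R_{\ell-c}=B\exp(-r^{-c}-c)$ for $0\le c<\ell$. Then $R_1\le1$, $R_\ell=B/e$, and $R_{\ell-c}R_{\ell-c-1}^{-r}=B^{1-r}e^{r-(1-r)c}$ for $c\le\ell-2$. With the same $T$, the cost is $O(B^{-r}+\sqrt{B^{1-r}/N})=O(e_N)$.
- *Case $r=1$.* Take $R_c=2^c$, $\ell=\lceil\log_2N\rceil$ and $T(x)=\max_j\mathbb E[w_j\mathbf 1\{w_j>x\}]$. Then $T(R_\ell)\le\Lambda/N$ and $\Sigma_T(R)\le2+4\int_0^\infty T\le2+4K\Lambda$.

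**The individual-feedback rate.** Individual feedback can simulate these procedures, so it attains $O(e_N)$. For the converse, use the profile equal to $\min\{1,\Lambda-2^r\}B^{-r}$ on $[2,B)$ and zero afterward, where $B=N^{1/q}$. Its designs satisfy the moment bound, because

$$\mathbb Ew_j^q\le\int_0^\infty rx^{r-1}T(x)\,dx.\tag{12}$$

A ladder either stops below 2 or has $\Sigma_T\ge2$. Likewise, it either stops below $B$ or has $\Sigma_T=\Omega(B^{1-r})$. Its cost is therefore $\Omega(\max\{N^{-1/2},B^{-r}\})=\Omega(e_N)$. Apply Theorem 4.3 with $M=N$.

**Necessity.** Use the profile equal to $(\Lambda-2^r)x^{-r}/(r\log N)$ on $[2,N)$ and zero afterward. By (12), its designs satisfy the moment bound. If the regret is at most $Ce_N$, Theorem 4.3 supplies a ladder with $\ell\le M/K$ and cost $O(e_N)$.

Delete its positive levels below 2, and all levels after the first one that is at least $N$. This increases neither $T(R_\ell)$ nor $\sum_cR_cT(R_{c-1})$, and at least one level remains. With $y_0=\log2$ and $y_c=\log R_c$, we obtain

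$$\sum_{c=1}^\ell e^{y_c-ry_{c-1}}=O(Ne_N^2\log N),\qquad y_\ell\ge\frac1r\log\frac1{e_N}-O(\log\log N).\tag{13}$$

- *Case $r>1$.* Here $y_c\le ry_{c-1}+O(\log\log N)$. Iteration gives $\log N=O(r^\ell\log\log N)$.
- *Case $r<1$.* Put $t_c=(\log N)/q-y_c$. Then (13) gives $t_\ell\le O(\log\log N)$ and $rt_{c-1}\le t_c+O(\log\log N)$. Iterating back to $t_0$ gives $\log N=O(r^{-\ell}\log\log N)$.
- *Case $r=1$.* By $e^x\ge x^2/2$ for $x\geq0$ and Cauchy–Schwarz, the sum in (13) is at least $(y_\ell-y_0)^2/(2\ell)$. Hence $\ell=\Omega(\log N)$.

The first two cases give $\ell\ge(1-o(1))\log\log N/|\log r|$. Since $M\ge K\ell$, the corollary follows. □

## D RELATED WORK AND SOURCES OF THE TECHNIQUES

**Reward totals.** The protocol and the idea of placing policy weights in assignment probabilities are due to Anonymous (2027). The finite-library lower bounds there have ratios at most two, cover outcome-blind partitions, and measure the cost of a growing library. We also borrow the use of reward variation that leaves policy values unchanged. Lemma B.1 is related to that paper's orthogonal expansions of counts (Lemmas D.1 and J.5).

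**Finite labels.** Shahnazari (2026) studies labels drawn independently before each outcome, with a decoder that sees pooled counts. For a scalar contrast, that paper finds a doubly logarithmic dependence of the alphabet size on the score range, using a third-moment bound implied by optimal logging. On a family of increasingly rare branches, it determines the alphabet needed for nearly full precision to within two labels at every sample size. It also treats unbiased joint estimation of several contrasts.

Two of our ideas have precedents there. One is counting the measurements needed in disjoint scale intervals. The other is converting an arbitrary estimator into approximately calibrated weights. Our results add the exact regret order at every fixed $K$ and $M$, the characterization for all profiles, and converses for batch-fitted, overlapping and reward-driven groups. Lee et al. (2026) study a different loss of information, in which histories are coarsened while outcomes remain visible.

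**Weak coverage.** Slower rates with individual outcomes are well known (Khan & Tamer, 2010; Dorn, 2025). Theorem 4.1 gives slower rates for totals even when individual outcomes permit $N^{-1/2}$. The tail in (1) appears in the importance-sampling analysis of Chatterjee & Diaconis (2018), and Chen et al. (2025) call it a coverage profile.

**Tools.** Algorithm 1 combines rejection sampling (Li et al., 2011) with stochastic quantization over several ranges (Alistarh et al., 2017; Mayekar & Tyagi, 2020). Its overlapping version uses the differencing idea behind database trackers (Denning et al., 1979). The sum in $\Sigma_T$ has the form of an expected online-bidding cost (Chrobak et al., 2008), and the recursion for $\beta_c$ resembles the grids used in batched bandits (Perchet et al., 2016). Integer moves that preserve released counts are standard in conditional inference (Diaconis & Sturmfels, 1998). Integrating derivatives over a prior is the idea behind the van Trees inequality (Gill & Levit, 1995).
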